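# Sharp time-step thresholds for energy decay in a quasi-orthogonal method based on the inverse operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-stage method of Wang and Zhou computes $N$ Schrödinger eigenpairs from nonorthogonal data. It is known to decrease the energy for time steps of order $\mathcal E^{-3/2}$, where $\mathcal E$ bounds the initial energy. We determine how far this restriction can be relaxed. Fix $N\ge2$ and $\mu>1$, admit all data whose Gram matrix has spectrum in $[1,\mu]$, and assume that the ratio of consecutive eigenvalues tends to one. Then the step-size threshold for energy decay is asymptotic to an explicit multiple of $\mathcal E^{-1/4}$. In finite element spaces satisfying the standard approximation and inverse estimates, decay for all such data requires a CFL condition of exact order $h^{1/2}$. If the first stage uses $p$ fixed-point iterations toward the implicit midpoint rule and $N\ge p+1$, the orders become $\mathcal E^{-1/(2p+2)}$ and $h^{1/(p+1)}$. The leading constants are given by Chebyshev approximation problems. These are worst-case results about monotonicity: for the original method, the energy remains bounded under a step condition independent of the energy and the mesh.

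**Key words.** eigenvalue problem, quasi-orthogonality, energy decay, CFL condition, Chebyshev polynomial

## 1. Introduction

Many eigensolvers for Schrödinger operators arise by discretizing an evolution equation that dissipates the energy. Their analysis usually starts from a discrete energy inequality. The step condition needed for this inequality is then inherited by the convergence results.

Dai, Wang, and Zhou [4] used a midpoint rule to preserve orthogonality along a Kohn–Sham gradient flow. Wang and Zhou [12, 13] admitted nonorthogonal data by adding a correction that drives the Gram matrix to the identity. Their computations in [13] approximate the midpoint equation by two fixed-point iterations. In these schemes the admissible step depends on the mesh.

The inverse operator leads to conditions that involve the initial energy instead. For the Gross–Pitaevskii problem, Henning and Peterseim [8, Lemma 4.7] obtained a bound of order $E(U_0)^{-1/2}$. Chu et al. [3, Theorem 4.2] gave an energy-dependent bound for several orthonormal functions. For nonorthogonal data, Wang and Zhou [14, Theorem 4.3] proved energy decay of a two-stage scheme under a condition that forces
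$$\tau<\lambda_1N^{-1/2}\big(\lambda_1/E(U_0)\big)^{3/2}.$$
Their experiments use far larger steps, on several meshes, and one might expect the dependence on the energy to come only from the proof. All the conditions just listed are sufficient ones. We know of no earlier necessary condition that involves the energy for the schemes in [3, 14].

We show that for nonorthogonal data this dependence cannot be removed, and we find its exact asymptotic form. Our results concern data with $I_N\le\langle U,U\rangle\le\mu I_N$.

- For every $N\ge2$, $\mu>1$, and $\tau\in(0,\lambda_1)$, the scheme of [14] increases the energy of some such data (Theorem 3.1).
- An explicit step of order $E(U_0)^{-1/4}$ guarantees decay, with no further dependence on $N$. A constant step $\tau\le\lambda_1/(4\mu)$ keeps the energy bounded (Theorem 3.2).
- For fixed $N\ge2$ and $\mu>1$, under Assumptions 1 and 2 below, we find the thresholds asymptotically (Theorem 4.5). For $1<\mu\le2$ they are
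$$\lambda_1\Big(\frac{512\,\lambda_1}{(\mu-\sqrt\mu)^2\,\mathcal E}\Big)^{1/4}\qquad\text{and}\qquad\frac{8\lambda_1}{\sqrt{\mu-1}}\Big(\frac{\lambda_1}{\lambda_{\max,h}}\Big)^{1/4}\asymp h^{1/2}.$$
The first refers to data of energy at most $\mathcal E\to\infty$, and the second to finite element data as $h\to0$.
- The same theorem gives the thresholds for $p$ inner iterations when $N\ge p+1$. Thus no fixed number of inner iterations removes the CFL condition for all $N$.

In terms of $UU^\top$, the first stage discretizes a double bracket flow [1]. The classical step rules for such flows [10] control the objective that generates the flow, which here belongs to the inverse operator. The energy belongs to the unbounded operator itself. Fractional CFL conditions and the distinction between monotonicity and boundedness are familiar from explicit Runge–Kutta methods [5, 11]. Here the linearized propagator is orthogonal, and the restriction comes from a nonlinear interaction of $p+2$ eigenfunctions with widely separated eigenvalues. To choose their coefficients we place weights on alternation points, as in Greenbaum's worst-case examples for conjugate gradients [7].

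Section 2 defines the schemes and the thresholds. Section 3 gives the counterexample and the explicit bounds for the scheme of [14]. Section 4 determines the sharp thresholds, and Section 5 discusses their scope. Appendix A proves the lemmas.

## 2. Preliminaries

### 2.1. Notation

Let $\Omega\subset\mathbb R^d$ be a bounded domain, and let $a(u,v)=\int_\Omega(\nabla u\cdot\nabla v+\mathcal Vuv)$ be bounded and coercive on $H_0^1(\Omega)$. We work either with $\mathscr V=H_0^1(\Omega)$ and $\mathscr H=L^2(\Omega)$, or with a finite-dimensional space $\mathscr V=\mathscr H=\mathscr V_h\subset H_0^1(\Omega)$ carrying the $L^2$ inner product.

Let $H$ be the self-adjoint operator on $\mathscr H$ defined by $a$, and put $G=H^{-1}$. The eigenvalues of $H$ are $0<\lambda_1\le\lambda_2\le\cdots$, with orthonormal eigenfunctions $v_j$. We add a subscript $h$ when the two settings are compared.

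We regard $U\in\mathscr V^N$ as an operator from $\mathbb R^N$ to $\mathscr H$, so that $\langle U,U\rangle=U^\top U$. The Hilbert–Schmidt inner product and norm are $(\cdot,\cdot)$ and $\|\cdot\|$. The operator and trace norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm tr}$. We write
$$(U,V)_a=(H^{1/2}U,H^{1/2}V),\qquad E(U)=\tfrac12\|U\|_a^2 .$$
With each $V\in\mathscr V^N$ we associate
$$X=VV^\top,\quad K=[G,X],\quad T=H^{1/2}XG^{1/2},\quad Z=T-T^\top,\quad D=\tfrac12\|Z\|^2. \tag{2.1}$$
Subscripts and primes on $V$ carry over to these quantities. The skew-symmetric operator $K$ is called $\mathcal A_V$ in [14].

### 2.2. Problem setting

Fix an integer $p\ge1$, and put $n=p+1$ and $\theta=\tau/2$. One step $U\mapsto U^+$ consists of the two stages
$$V_0=U,\qquad V_k=(I-\theta K_{k-1})^{-1}U\quad(1\le k\le p),\qquad \hat U=2V_p-U, \tag{2.2}$$
$$U^+=\hat U-\tau GU^+\big(\langle U^+,U^+\rangle-I_N\big). \tag{2.3}$$
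For $p=1$ this is the scheme of [14]. Larger $p$ gives an inverse-operator analogue of the iterated midpoint schemes in [4, 13]. Since $\hat U=(I+\theta K_{p-1})(I-\theta K_{p-1})^{-1}U$, the first stage leaves the Gram matrix unchanged.

Set $O=\langle U,U\rangle-I_N$, define $O^+$ likewise, and let
$$\mathcal K(\mu,\mathcal E)=\{U\in\mathscr V^N:\ I_N\le\langle U,U\rangle\le\mu I_N,\ E(U)\le\mathcal E\}.$$
The properties of the second stage that we need come from [14].

**Lemma 2.1.** *Let $U\in\mathcal K(\mu,\infty)$ and $0<\tau<\lambda_1$. Then (2.3) has a unique solution $U^+$. It lies in $\mathcal K(\mu,\infty)$ and satisfies*
$$0\le E(\hat U)-E(U^+)\le2N\mu^3\tau, \tag{2.4}$$
$$\|O\|^2-\|O^+\|^2\ge4\tau\|G^{1/2}U^+O^+\|^2. \tag{2.5}$$

The first stage obeys an exact energy identity.

**Lemma 2.2.** *For $V,V'\in\mathscr V^N$,*
$$K=-G^{1/2}ZG^{1/2},\qquad \|T-X\|^2\le D,\qquad (V',KV')_a=-(Z,T').$$
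*In particular, $D=-(V,KV)_a$. The first stage satisfies*
$$E(\hat U)-E(U)=-\frac\tau2(Z_{p-1},Z_p)=-\tau\big[D_{p-1}+(Z_{p-1},T_p-T_{p-1})\big]. \tag{2.6}$$

An exact solution of the implicit midpoint equation corresponds to $V_p=V_{p-1}$, and so never increases the energy. For finite $p$ we define two thresholds.

**Definition.** In the setting $\mathscr H=L^2(\Omega)$, let $\tau_p(\mu,\mathcal E)$ be the largest $\bar\tau\in[0,\lambda_1]$ such that $E(U^+)\le E(U)$ for all $U\in\mathcal K(\mu,\mathcal E)$ and all $0<\tau<\bar\tau$. Let $\tau_{p,h}(\mu)$ be the same quantity for $\mathscr H=\mathscr V_h$ and $\mathcal E=\infty$.

By Lemma 2.1, steps below the threshold preserve $\mathcal K(\mu,\mathcal E)$. They therefore give decay along the entire iteration.

The thresholds will involve the Chebyshev constants
$$\gamma_p=\min_{\deg q=p}\ \max_{s\in[1,\mu]}\sqrt s\,|q(s)|,\qquad \omega_p=\min_{\deg q=p+1}\ \max_{s\in\{0\}\cup[1,\mu]}|q(s)|, \tag{2.7}$$
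where $q$ is monic. For $p=1$, equioscillation gives
$$\gamma_1=\begin{cases}\mu-\sqrt\mu,&\mu\le4,\\ \mu^{3/2}/4,&\mu\ge4,\end{cases}\qquad \omega_1=\begin{cases}(\mu-1)/2,&\mu\le2,\\ \mu^2/8,&\mu\ge2.\end{cases}$$
The minimizer for $\gamma_1$ is $s-c_*$, with $c_*=\mu-\sqrt\mu+1$ or $c_*=3\mu/4$, respectively. The minimizer for $\omega_1$ is $s^2-\mu s+\omega_1$.

The following assumptions are needed only in Theorem 4.5.

**Assumption 1.** The eigenvalues on $L^2(\Omega)$ satisfy $\lambda_{j+1}/\lambda_j\to1$.

**Assumption 2.** The spaces $\mathscr V_h$ satisfy $\|G-G_h\Pi_h\|_{\rm op}\le Ch^2$ and $\lambda_{\max,h}\asymp h^{-2}$, where $\Pi_h$ is the $L^2$ projection.

Assumption 1 follows from Weyl's law if $\mathcal V$ is bounded. For such potentials, Assumption 2 holds for Lagrange elements of fixed degree on quasi-uniform meshes of a convex polygon or polyhedron.

Replacing $(H,\tau)$ by $(H/\lambda_1,\tau/\lambda_1)$ does not change the iterates. **In all proofs we therefore take $\lambda_1=1$**, so that $\|G\|_{\rm op}=1$.

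## 3. The two-stage scheme

Throughout this section $p=1$. We first show that the admissible step must depend on the energy, and then give an explicit admissible step.

### 3.1. Failure of energy decay

**Theorem 3.1.** *Let $\mathscr H=L^2(\Omega)$, $N\ge2$, $\mu>1$, and $0<\tau<\lambda_1$. There are $c>0$ and data $U\in\mathcal K(\mu,\infty)$ of arbitrarily large energy such that $E(U^+)\ge(1+c)E(U)$.*

*Proof.* Choose $a,b\in\mathbb R^2$ such that $a\cdot b\ne0$ and $aa^\top+bb^\top$ has spectrum in $(1,\mu)$. Put
$$\sigma=\theta\,a\cdot b,\qquad a'=\frac{a+\sigma b}{1+\sigma^2},\qquad Q=I_2-\tau a'a^\top .$$
The matrix $Q$ fixes the line $a^\perp$. Its transpose does not, because $a'$ is not parallel to $a$. A contraction has the same fixed vectors as its transpose, so there is a unit vector $r$ with $|Qr|>1$.

Let $j\to\infty$ and $\delta=1/j$, and choose $k=k(j)$ with $\delta^2\lambda_k/\lambda_j\to\infty$. For $N=2$, take
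$$U=v_1a^\top+v_jb^\top+\delta v_kr^\top .$$
For $N>2$, append the columns $v_2,\dots,v_{N-1}$. They do not change $K_0$ and are fixed by the first stage. In either case $U\in\mathcal K(\mu,\infty)$ for large $j$.

Write the first two columns of $V_1$ as $v_1\tilde a^\top+v_j\tilde b^\top+\delta v_k\tilde r^\top$. In the eigenbasis, $K_0$ has entries $(\lambda_i^{-1}-\lambda_l^{-1})(X_0)_{il}$. Since $\|V_1\|\le\|U\|$, the three rows of $V_1=U+\theta K_0V_1$ give
$$\tilde a=a+\sigma\tilde b+o(1),\qquad \tilde b=b-\sigma\tilde a+o(1),\qquad \tilde r=r-\theta(a\cdot r)\tilde a+o(1).$$
Hence $\tilde a\to a'$ and $2\tilde r-r\to Qr$. The $v_k$ component dominates both energies, so $E(U)\to\infty$ and $E(\hat U)/E(U)\to|Qr|^2>1$. By (2.4), $E(U^+)/E(U)$ has the same limit. ∎

### 3.2. An explicit time-step bound

The next result holds in both settings, for all $N\ge1$ and $\mu\ge1$.

**Theorem 3.2.** *Let $U\in\mathcal K(\mu,\infty)$ and $0<\tau<\lambda_1$, and let $D$ be associated with $U$. Then*
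$$E(U)-E(U^+)\ge\tau(1-\kappa\tau)D,\qquad \kappa=\frac1{\lambda_1}\Big[4\mu+\sqrt{2\gamma_1}\Big(\frac{E(U)}{\lambda_1}\Big)^{1/4}\Big]. \tag{3.1}$$
*For a constant step $\tau\le\lambda_1/(4\mu)$, the iterates $U^{(m)}$ starting from $U$ satisfy*
$$E(U^{(m)})\le\exp\big(\tau^2\|O\|^2/\lambda_1^2\big)E(U),\qquad m\ge0. \tag{3.2}$$

*Proof.* Use (2.1) with $V=U$, write $E=E(U)$, and set
$$J=H^{1/2}U,\qquad M=U^\top U,\qquad F=H^{1/2}K=-ZG^{1/2},\qquad R=(I-\theta K)^{-1}.$$
Then $\|F\|^2\le2D$ and $\|R\|_{\rm op}\le1$. We also have
$$\hat U-U=\tau KRU,\qquad R=I+\theta RK,\qquad KUJ^\top=-(TF)^\top.$$
Expanding the energy with these identities gives
$$E(\hat U)-E(U)=-\tau D+\frac{\tau^2}2\Big(\|FRU\|^2-(FR,TF)\Big). \tag{3.3}$$

For $c\in[1,\mu]$, put $F_c=H^{1/2}[G,X^2-cX]$. Since $[G,X^2]=XK+KX$, this operator has the two expressions
$$F_c=TF+F(X-c)=G^{1/2}U(M-c)U^\top-J(M-c)U^\top G. \tag{3.4}$$

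First take $c=c_*$. We have $\|(M-c)U^\top\|_{\rm op}\le\gamma_1$ and
$$\|G^{1/2}U\|_{\rm op}\le\|U\|_{\rm op}\le\|J\|_{\rm op}\le\sqrt{2E}.$$
Hence $\|F_c\|_{\rm op}\le2\gamma_1\sqrt{2E}$. Now consider
$$\Phi=(T-X)F=F_c-F(X-c)-XF.$$
By Lemma 2.2, $\|\Phi\|_{\rm tr}\le\|T-X\|\|F\|\le\sqrt2D$. Pairing $\Phi$ with its second expression yields
$$\|\Phi\|^2\le\|\Phi\|_{\rm tr}\|F_c\|_{\rm op}+2\mu\|F\|\|\Phi\|\le4\gamma_1\sqrt E\,D+2\mu\sqrt{2D}\,\|\Phi\|.$$
Thus $\|\Phi\|\le2\sqrt{\gamma_1D}\,E^{1/4}+2\mu\sqrt{2D}$. Since $TF=XF+\Phi$, the parenthesis in (3.3) is at most
$$4\mu D+\sqrt{2D}\,\|\Phi\|\le2\kappa D.$$
Together with (2.4), this proves (3.1).

Next take $c=1$, and let $e=\|G^{1/2}UO\|^2$. The last expression in (3.4) gives $\|F_1\|\le2\sqrt{2Ee}$. For $\tau\mu\le1/4$, equations (3.3) and (3.4) imply
$$E(U^+)-E(U)\le-\frac\tau2D+2\tau^2\sqrt{DEe}\le2\tau^3eE .$$
Let $e_m$ be the value of $e$ at $U^{(m)}$. Then $\tau e_0\le\|O\|^2/4$, and (2.5) gives $\tau\sum_{m\ge1}e_m\le\|O\|^2/4$. Multiplying the factors $1+2\tau^3e_m$ proves (3.2). ∎

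## 4. Sharp thresholds

We return to general $p$, with $n=p+1$. We expand (2.6) at the critical scale and solve the extremal problem that appears in the limit.

### 4.1. Expansion of the energy difference

The inner iteration can be written in terms of $X_k$ alone:
$$X_k=(I-\theta K_{k-1})^{-1}X_0(I+\theta K_{k-1})^{-1}. \tag{4.1}$$
We need to estimate this recursion in several norms. Let $(\mathfrak B,|\cdot|)$ be a Banach algebra, possibly without unit, that contains $G$ with $|G|\le1$. For small $Y,W\in\mathfrak B$, define
$$\mathcal L_YW=[[G,W],Y],\qquad \Theta(Y,W)=\sum_{i,j\ge0}[G,W]^i\,Y\,(-[G,W])^j,$$
$$\Psi_{-1}=0,\qquad\Psi_k(Y)=\Theta(Y,\Psi_{k-1}(Y)).$$
For small $\theta X_0$, equation (4.1) reads $\theta X_k=\Psi_k(\theta X_0)$.

**Lemma 4.1.** *There are $\varepsilon,C>0$, depending only on $p$, such that the following hold on the ball $|Y|\le2\varepsilon$.*

*(a) For $0\le k\le p$, the map $\Psi_k-\mathrm{id}$ vanishes at $0$ and is $\frac12$-Lipschitz. Hence $\Psi_k$ is injective, and each $W$ with $|W|\le\varepsilon$ has a preimage of norm at most $2|W|$.*

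*(b) If $W=\Psi_{p-1}(Y)$, then $|\Psi_p(Y)-W-\mathcal L_W^pW|\le C|Y|^{p+2}$.*

Given $\eta\ge1$, let $\mathfrak B_0,\mathfrak B_1,\mathfrak B_2$ consist of the operators on $\mathscr H$ for which the following respective norms are defined and finite:
$$|Y|_0=\|Y\|_{\rm op},\qquad |Y|_1=\max\{\|Y\|_{\rm op},\ \eta^{-n}\|H^{1/2}Y\|_{\rm op}\},$$
$$|Y|_2=\max\{\|Y\|_{\rm op},\ \|H^{1/2}YG^{1/2}\|_{\rm op}\}.$$
Each is a Banach algebra in which $G$ has norm at most one. Applying Lemma 4.1 in these algebras gives the next result.

**Lemma 4.2.** *Fix $p,N,\mu$, and $\bar t>0$, and let $\eta$ be sufficiently large. Suppose that*
$$0<\tau\le\bar t/\eta,\qquad\|U\|_{\rm op}\le\sqrt\mu,\qquad\|H^{1/2}U\|_{\rm op}\le\sqrt\mu\,\eta^n .$$
*Use (2.1) with $V=V_{p-1}$. The following hold with constants independent of $H,U,\tau$, and $\eta$.*

*(i) $\|V-U\|+\eta^{-n}\|V-U\|_a\le C/\eta$.*

*(ii) If $E(\hat U)>E(U)$, then $\eta/C\le\|Z\|\le C\eta$.*

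*(iii) If $\|Z\|\le L\eta$ for a fixed $L$, then*
$$E(\hat U)-E(U)=-\tau\big[D+\theta^p(Z,T^nG^p)+O(\eta)\big]. \tag{4.2}$$

### 4.2. Two extremal problems

The limits of $T/\eta$ will be nilpotent. The following inequality then bounds the second term of (4.2) by the first.

**Lemma 4.3.** *Let $n\ge2$. Let $S$ and $B$ be real square matrices with $S^{n+1}=0$, $B=B^\top$, $\|B\|_{\rm op}\le1$, and $BS=0$. Then $\frac12\|S-S^\top\|^2=\|S\|^2$ and*
$$|(S-S^\top,S^nB)|\le\frac{\|S^n\|_{\rm op}^{1-1/n}}{2\sqrt n}\,\|S\|^2 .$$

The examples are built from special coefficient vectors. Call $a_0,\dots,a_n\in\mathbb R^n$ a *chain* if $a_0,\dots,a_p$ form a basis and
$$a_i\cdot a_j=0\quad(|i-j|\ge2),\qquad b_k:=a_{k-1}\cdot a_k>0\quad(1\le k\le n).$$
The *weight* of the chain is $b_1\cdots b_n$.

**Lemma 4.4.** *Let $\mu>1$.*

*(a) There are chains with weight arbitrarily close to $\gamma_p$ such that $|a_n|=1$ and $\sum_{k=0}^pa_ka_k^\top$ has spectrum in $(1,\mu)$.*

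*(b) There are chains with weight arbitrarily close to $\omega_p$ such that $\sum_{k=0}^na_ka_k^\top$ has spectrum in $(1,\mu)$.*

### 4.3. The asymptotic law

We can now determine both thresholds.

**Theorem 4.5.** *Fix $p\ge1$, $N\ge p+1$, and $\mu>1$, and put $c_p=2(4p+4)^{1/(2p)}$.*

*(a) Under Assumption 1, as $\mathcal E\to\infty$,*
$$\tau_p(\mu,\mathcal E)\sim c_p\lambda_1\Big(\frac{\lambda_1}{2\gamma_p^2\,\mathcal E}\Big)^{1/(2p+2)}.$$

*(b) Under Assumptions 1 and 2, as $h\to0$,*
$$\tau_{p,h}(\mu)\sim c_p\lambda_1\Big(\frac{\lambda_1}{\omega_p^2\,\lambda_{\max,h}}\Big)^{1/(2p+2)}\asymp h^{1/(p+1)}.$$

*Proof.* Under Assumption 1, every quantity $\ell\to\infty$ is asymptotic to an eigenvalue. Under Assumption 2, Weyl's perturbation inequality gives $|\lambda_j^{-1}-\lambda_{j,h}^{-1}|\le Ch^2$ for all $j$, where $\lambda_{j,h}^{-1}=0$ for $j>\dim\mathscr V_h$. Thus $\ell$ is also asymptotic to a discrete eigenvalue if $\ell h^2\to0$. Moreover, $\lambda_{1,h}\to\lambda_1$, so in case (b) we may normalize $\lambda_{1,h}=1$.

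Define $\eta$ and $\beta$ by
$$\text{(a)}\quad\eta^{2n}=2\mathcal E,\ \ \beta=\gamma_p;\qquad\qquad\text{(b)}\quad\eta^{2n}=\lambda_{\max,h},\ \ \beta=\omega_p .$$
We must show that $\eta$ times the threshold tends to
$$t_*=2(2\sqrt n)^{1/p}\beta^{-1/n}.$$

**Step 1: decay below $t_*/\eta$.** Suppose that the lower limit is less than $t_*$. Then there is a sequence of admissible data and steps with
$$\eta\to\infty,\qquad\eta\tau\to t\in[0,t_*),\qquad E(U^+)>E(U).$$
By (2.4), $E(\hat U)>E(U)$. The hypotheses of Lemma 4.2 hold in both cases, and we use its notation. Part (ii) gives $\|Z\|\asymp\eta$, and then $\|T\|\le C\eta$ by Lemma 2.2.

Choose a $2N$-dimensional space containing the ranges of $T$ and $T^\top$, and identify it isometrically with $\mathbb R^{2N}$. Along a subsequence, $T/\eta\to S\ne0$, and the compression of $G^p$ to this space tends to a symmetric contraction $B$. We have
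$$\|T^{n+1}\|_{\rm op}=\|H^{1/2}X^{n+1}G^{1/2}\|_{\rm op}\le C\eta^n,\qquad\|G^pT\|_{\rm op}\le\mu .$$
Therefore $S^{n+1}=0$ and $BS=0$.

Let $q$ be the minimizer in (2.7) that defines $\beta$. By Lemma 4.2(i), the spectrum of $V^\top V$ lies within $o(1)$ of $[1,\mu]$. In case (a), the same estimate gives $\|V\|_a\le(1+o(1))\eta^n$, so
$$\|Tq(T)\|_{\rm op}\le\|H^{1/2}V\|_{\rm op}\,\|q(V^\top V)V^\top\|_{\rm op}\le(\gamma_p+o(1))\eta^n .$$
In case (b),
$$\|q(T)\|_{\rm op}\le\|H^{1/2}\|_{\rm op}\,\|q(X)\|_{\rm op}\le(\omega_p+o(1))\eta^n .$$
Both polynomials in $T$ are monic of degree $n$. Hence $\|S^n\|_{\rm op}\le\beta$.

Divide (4.2) by $\tau\eta^2$, pass to the limit, and apply Lemma 4.3. This gives
$$0\ge\|S\|^2+(t/2)^p(S-S^\top,S^nB)\ge\big(1-(t/t_*)^p\big)\|S\|^2>0,$$
a contradiction.

**Step 2: construction of data above $t_*/\eta$.** Fix $t>t_*$ and set $\tau=t/\eta$. In case (a), treat $\eta$ as a free large parameter for now. By the corresponding part of Lemma 4.4, there is a chain of weight $z^n$ with
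$$(tz/2)^p>2\sqrt n. \tag{4.3}$$

Choose orthonormal eigenfunctions $w_0=v_1,w_1,\dots,w_n$ whose eigenvalues satisfy $\ell_0=1$ and
$$\sqrt{\ell_k}\sim\frac{(z\eta)^k}{b_1\cdots b_k},\qquad1\le k\le p .$$
These exist by the first paragraph, since $\eta^{2p}=o(\eta^{2n})$. Take $\ell_n\ge\eta^{2n+2}$ in case (a), and $\ell_n=\eta^{2n}$ in case (b). Then $\delta=\eta^n/\sqrt{\ell_n}$ tends to zero in case (a) and equals one in case (b).

Define $a^*$ by $a^*\cdot a_0=1$ and $a^*\cdot a_k=0$ for $1\le k\le p$. With $x=\sqrt n\,z$, set
$$V=\sum_{k=0}^pw_ka_k^\top+\delta\,w_n\big(a_n-x\eta^{-p}a^*\big)^\top .$$
The matrix $V^\top V$ converges to a matrix with spectrum in $(1,\mu)$, and $\|V\|_a\sim|a_n|\eta^n$.

We next find $U$ whose inner iterate $V_{p-1}$ equals $V$. Work in the invariant space spanned by the $w_k$. Since $|X|_1\le C$, Lemma 4.1(a) gives $Y$ with $\Psi_{p-1}(Y)=\theta X$ and $|Y|_1\le C/\eta$. The maps $\Psi_k$ commute with transposition in $\mathfrak B_0$, so injectivity makes $Y$ symmetric. Put
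$$U=\big(I-[G,\Psi_{p-2}(Y)]\big)V .$$
Then $\theta UU^\top=Y$, and (2.2) started from $U$ gives $V_{p-1}=V$. Also,
$$\|U-V\|+\eta^{-n}\|U-V\|_a\le C/\eta .$$

If $N>n$, append the columns $v_2,\dots,v_{N-p}$. They are fixed by the first stage and affect neither $D$ nor $(Z,T^nG^p)$. For large $\eta$, the resulting $U$ belongs to $\mathcal K(\mu,\infty)$ and satisfies the hypotheses of Lemma 4.2. In case (a), $2E(U)\sim\eta^{2n}$.

**Step 3: the energy increases.** In the basis $w_0,\dots,w_n$ we have $T_{ij}=(\ell_i/\ell_j)^{1/2}X_{ij}$. The choices above give
$$\frac T\eta\to S=z\sum_{k=1}^ne_ke_{k-1}^\top-x\,e_ne_0^\top,\qquad G\to e_0e_0^\top,\qquad S^n=z^ne_ne_0^\top .$$
By (4.2) and (2.4),
$$\frac{E(U^+)-E(U)}{\tau\eta^2}\to-(nz^2+x^2)+(t/2)^pxz^n=\sqrt n\,z^2\big((tz/2)^p-2\sqrt n\big).$$
This is positive by (4.3).

In case (b), it follows that $\tau_{p,h}\le t/\eta$ for small $h$. In case (a), take $\eta=\alpha(2\mathcal E)^{1/(2n)}$ with a fixed $\alpha<1$. Then $E(U)\le\mathcal E$ for large $\mathcal E$, so $\tau_p\le t/\eta$. Letting $t\downarrow t_*$ and $\alpha\uparrow1$ finishes the proof. ∎

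**Remark 4.6.** The implementation in [14] replaces (2.3) by $U^+=\hat U-\tau G\hat UO$. In that case
$$E(\hat U)-E(U^+)=\tau\operatorname{tr}\big((I_N+O)O\big)-\tfrac{\tau^2}2\|G^{1/2}\hat UO\|^2 .$$
This satisfies (2.4) whenever $\tau(\mu-1)\le2\lambda_1$. The proof above uses nothing else about the second stage. The one-step thresholds of the implemented method therefore have the same asymptotics.

## 5. Conclusion

For nonorthogonal data and $N\ge2$, the exponent $3/2$ in the energy condition of [14] can be lowered to $1/4$. Under Assumption 1 it can be lowered no further. For $N\ge p+1$, using $p$ inner iterations changes the exponent to $1/(2p+2)$, and under Assumption 2 the corresponding CFL condition has order $h^{1/(p+1)}$.

The extremal data are specially constructed, so these results are consistent with the experiments on random data in [14]. They concern monotonicity and do not imply divergence. Theorem 4.5 keeps $N$ and $\mu$ fixed, and it does not determine the thresholds for $N\le p$.

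## Appendix A. Proofs of auxiliary lemmas

*Proof of Lemma 2.1.* Existence, uniqueness, and the Gram bounds are the second-stage part of [14, Theorem 4.2]. That argument uses only the Gram matrix of $\hat U$ and the bound $0<G\le\lambda_1^{-1}$, so it covers every $p$ and both settings.

As in [14], the relation $\hat U=U^++\tau GU^+O^+$ gives
$$E(\hat U)-E(U^+)=\tau\operatorname{tr}\big((I_N+O^+)O^+\big)+\tfrac{\tau^2}2\|G^{1/2}U^+O^+\|^2 ,$$
which implies (2.4). Since $O^+\ge0$, it also gives
$$(O,O^+)\ge\|O^+\|^2+2\tau\|G^{1/2}U^+O^+\|^2 .$$
Now (2.5) follows from $2(O,O^+)\le\|O\|^2+\|O^+\|^2$. ∎

*Proof of Lemma 2.2.* The identity $G^{1/2}TG^{1/2}=XG$ and its transpose give the formula for $K$. In the eigenbasis, $T_{ij}=\rho X_{ij}$ with $\rho=(\lambda_i/\lambda_j)^{1/2}$. For $\rho\ge1$,
$$(\rho-1)^2+(1-\rho^{-1})^2\le(\rho-\rho^{-1})^2 .$$
Multiplying by $X_{ij}^2$ and summing over $i>j$ gives $\|T-X\|^2\le D$. Next,
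$$(V',KV')_a=-\operatorname{tr}\big((H^{1/2}V')^\top ZG^{1/2}V'\big)=-(Z,T')=-\tfrac12(Z,Z').$$
Finally, $E(\hat U)-E(U)=(V_p,\hat U-U)_a$ and $\hat U-U=\tau K_{p-1}V_p$. This proves (2.6). ∎

*Proof of Lemma 4.1.* Every term of $\Theta(Y,W)-Y$ contains both $Y$ and $W$. This map is therefore $C\varepsilon$-Lipschitz on $|Y|,|W|\le3\varepsilon$. For small $\varepsilon$, induction on $k$ gives the Lipschitz bound in (a), as well as $\Psi_k(Y)=Y+O(|Y|^2)$. The preimage of $W$ is the fixed point of the contraction $Y\mapsto W-(\Psi_k(Y)-Y)$ on the ball $|Y|\le2|W|$.

The series also gives
$$\Theta(Y,W)-\Theta(Y,W')=\mathcal L_Y(W-W')+O\big(|Y|(|W|+|W'|)|W-W'|\big).$$
Starting from $\Psi_0(Y)-\Psi_{-1}(Y)=Y$, we obtain inductively
$$\Psi_k(Y)-\Psi_{k-1}(Y)=\mathcal L_Y^kY+O(|Y|^{k+2}).$$
The expression $\mathcal L_Y^pY$ is a homogeneous polynomial of degree $p+1$ in $Y$. Replacing $Y$ by $\Psi_{p-1}(Y)=Y+O(|Y|^2)$ changes it by $O(|Y|^{p+2})$, which proves (b). ∎

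*Proof of Lemma 4.2.* The hypotheses give $|X_0|_1\le\mu$. By Lemma 4.1(a) in $\mathfrak B_1$, all $|X_k|_1$ and $|K_k|_1$ are bounded. Part (i) follows from $V-U=\theta K_{p-2}V$, where $K_{-1}=0$, and from $\|V\|_{\rm op}\le\sqrt\mu$.

Lemma 4.1(b) gives $|X_p-X-\theta^p\mathcal L_X^pX|_1\le C\theta^n$. Since $\theta\eta$ is bounded,
$$T_p-T=\theta^pH^{1/2}(\mathcal L_X^pX)G^{1/2}+O(1) \tag{A.1}$$
in operator norm. Because $Z$ has rank at most $2N$, every bounded operator $Y$ satisfies
$$|(Z,Y)|\le\sqrt{2N}\,\|Z\|\,\|Y\|_{\rm op}. \tag{A.2}$$

For (iii), note that
$$\mathcal L_XW=GWX-WGX-XGW+XWG .$$
Thus $\mathcal L_X^pX$ is a signed sum of $4^p$ words, each with $n$ letters $X$ and $p$ letters $G$. By induction, the word $X^nG^p$ occurs exactly once, with a plus sign. Every other word has the form $X^kGw$ with $k\le p$. Since $\|T\|_{\rm op}\le\mu+\|Z\|\le C\eta$, such a word contributes
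$$\theta^pH^{1/2}X^kGwG^{1/2}=\theta^pT^kG^{1/2}wG^{1/2}=O(1).$$
Hence $T_p-T=\theta^pT^nG^p+O(1)$. Substituting into (2.6) and using (A.2) gives (4.2).

For (ii), the bound $|\mathcal L_X^pX|_1\le C$ and (A.1) give $\|T_p-T\|_{\rm op}\le C\eta$. If $E(\hat U)>E(U)$, then (2.6) and (A.2) imply $\frac12\|Z\|^2\le C\eta\|Z\|$. This is the upper bound.

For the lower bound, put $\rho=\min\{\varepsilon,1/100\}$ and suppose that $\theta\|Z\|\le\rho/2$. For large $\eta$ we then have $|\theta X|_2\le\rho$. By Lemma 4.1(a) in $\mathfrak B_2$, the operator $\theta X$ has a preimage under $\Psi_{p-1}$ of norm at most $2\rho$. Injectivity in $\mathfrak B_0$ identifies this preimage as $\theta X_0$. Consequently $\theta\|T_k\|_{\rm op}\le3\rho$ for $0\le k\le p$.

By (4.1) and Lemma 2.2,
$$T_0=(I+\theta Z_{k-1}G)\,T_k\,(I-\theta Z_{k-1}G).$$
It follows that
$$\|Z_k-Z_0\|\le6\rho(2+6\rho)\|Z_{k-1}\|\le\tfrac15\|Z_{k-1}\|.$$
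Induction gives $\|Z_k-Z_0\|\le\frac14\|Z_0\|$ for all $k\le p$. Then $(Z_{p-1},Z_p)\ge0$, and (2.6) shows that the energy does not increase. An increase therefore forces $\|Z\|>\rho/\tau\ge\rho\eta/\bar t$. ∎

*Proof of Lemma 4.3.* The first identity follows from $\operatorname{tr}S^2=0$.

For $0\le k\le n$, let $P_k$ be the orthogonal projection onto $\operatorname{ran}S^k\ominus\operatorname{ran}S^{k+1}$. These projections sum to $I$, and $P_iSP_j=0$ unless $i>j$. Hence $S^n=S_n\cdots S_1$, where $S_k=P_kSP_{k-1}$. Put
$$x=\|P_nSP_0\|,\qquad y^2=\sum_{k=1}^n\|S_k\|^2 .$$
Since $n\ge2$, these blocks are distinct, and $x^2+y^2\le\|S\|^2$. From $BS=0$ we get $B=BP_0$. Also $P_nS^\top P_0=0$. Therefore
$$|(S-S^\top,S^nB)|=|(P_nSP_0,S^nB)|\le x\|S^n\|.$$

Horn's inequalities for decreasingly ordered singular values [9, Section 3.3] give
$$\sum_i\sigma_i(S_n\cdots S_1)^r\le\sum_i\prod_k\sigma_i(S_k)^r\qquad(r>0).$$
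For $r=2/n$, the right-hand side is at most $y^2/n$ by the arithmetic–geometric mean inequality. Thus
$$\|S^n\|^2\le\|S^n\|_{\rm op}^{2-2/n}\,y^2/n .$$
The lemma follows from $xy\le\|S\|^2/2$. ∎

*Proof of Lemma 4.4.* We use the standard properties of Jacobi matrices [6]. A probability measure $\nu$ with positive masses at $s_0<\dots<s_r$ has a symmetric tridiagonal Jacobi matrix $\mathsf J$ of order $r+1$. It has eigenvalues $s_i$ and positive off-diagonal entries $b_1,\dots,b_r$, and it depends continuously on the nodes. For polynomials $f$,
$$|f(\mathsf J)e_0|^2=\int f^2d\nu,\qquad b_1\cdots b_r=\min_{f\text{ monic},\ \deg f=r}\|f\|_{L^2(\nu)}.$$
Put $d_i=\prod_{j\ne i}|s_i-s_j|^{-1}$. The divided difference formula gives
$$\sum_{i=0}^r(-1)^id_if(s_i)=0\qquad\text{if }\deg f<r. \tag{A.3}$$

(a) Let $q$ attain $\gamma_p$. By the alternation theorem [2, Chapter 3], $\sqrt s\,q(s)$ takes the values $\pm\gamma_p$ alternately at points $s_0<\dots<s_p$ of $[1,\mu]$. Give these points masses proportional to $d_i/\sqrt{s_i}$. By (A.3), $q$ is orthogonal to all polynomials of lower degree with respect to $s\,d\nu$. Hence
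$$\min_{f\text{ monic},\ \deg f=p}|\mathsf J^{1/2}f(\mathsf J)e_0|^2=\int sq^2\,d\nu=\gamma_p^2 .$$

Set $a_k=\mathsf J^{1/2}e_k$ for $k\le p$. Let $a_n$ be the unit vector orthogonal to $a_0,\dots,a_{p-1}$ with $b_n=a_p\cdot a_n>0$. This is a chain, and $\sum_{k\le p}a_ka_k^\top=\mathsf J$. The vectors in the last minimum range over
$$b_1\cdots b_p\,a_p+\operatorname{span}\{a_0,\dots,a_{p-1}\}.$$
Their least norm is $b_1\cdots b_n$, so the weight is $\gamma_p$. Moving the nodes slightly into $(1,\mu)$ proves (a).

(b) Let $q$ attain $\omega_p$. It has alternation points $s_0<\dots<s_n$ in $\{0\}\cup[1,\mu]$. All $n$ zeros of $q$ lie in $(s_0,s_n)$, so $|q|>\omega_p$ to the left of $s_0$. Thus $s_0=0$.

Take masses proportional to $d_i$. By (A.3), $q$ is the monic orthogonal polynomial of degree $n$, and so $b_1\cdots b_n=\omega_p$. The matrix $\mathsf J$ is positive semidefinite of rank $n$. It is therefore the Gram matrix of vectors $a_0,\dots,a_n\in\mathbb R^n$, and $\sum_ka_ka_k^\top$ has eigenvalues $s_1,\dots,s_n$.

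A null vector of $\mathsf J$ whose last entry is zero vanishes by the three-term recurrence. Hence $a_0,\dots,a_p$ form a basis. Moving $s_1,\dots,s_n$ slightly into $(1,\mu)$ proves (b). ∎
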